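# Streaming Training of Trace-Norm Models: The Asymptotic Price of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Gutflaish, Kontorovich, Sabato, Biller and Sofer learn an $n\times m$ matrix of access probabilities, with $n\le m$ and trace norm at most $\gamma$, from $T$ binary matrices. They prove an error bound of order $\gamma/(n\sqrt{mT})$ and ask for a streaming version of the training stage. We determine how good such a version can be. For one-pass learners with $s$ bits of memory, the minimax mean squared error is

$$(1+o(1))\,\frac{\gamma}{4n\sqrt{mT}}\;g\Big(\sqrt{\tfrac nm}\,\ln\tfrac{mn}{s}\Big),\qquad g(\kappa)=\begin{cases}(1-\kappa)^{-1/2},&\kappa\le 1/2,\\ 2\sqrt\kappa,&\kappa\ge 1/2.\end{cases}$$

This holds when $\gamma/\sqrt{mn}\to\infty$, $T\ge\ln^4m$, and $\gamma\sqrt{mT}\ln^7m\le s\le mn/(\ln m)^{\omega(1)}$. The lower bound extends up to $s=o(mn)$. In this regime, the batch rate for square matrices cannot be kept with subquadratic memory, while for sufficiently wide matrices streaming costs nothing to first order. No rank bound or spectral gap is assumed.

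## 1 Introduction

Suppose that a monitoring system receives, every hour, a binary table showing which users accessed which objects. To recognize unusual hours, it must first learn the normal probability of each access. Gutflaish et al. (2019) do this by averaging the training matrices and thresholding the singular values of the average. The resulting model is small, but the average can require a counter for every user-object pair. Their paper closes by naming streaming training as an open challenge.

We show that a streaming learner must in general give up some accuracy, and we compute how much.

**Problem description.** Write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_{\rm tr}$ for the trace norm. Let

$$\Pi_\gamma=\{\pi\in[0,1]^{n\times m}:\|\pi\|_{\rm tr}\le\gamma\}.$$

The matrices $B_1,\dots,B_T$ have independent entries $B_t(i,j)\sim\mathrm{Bernoulli}(\pi(i,j))$. A streaming learner has a state in $\{0,1\}^s$. At time $t$ it sees all of $B_t$ and updates the state by an arbitrary randomized rule, which may depend on $t$. Its estimate $\hat\pi$ is computed from the final state. Only the memory kept between intervals is counted. Define

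$$\mathcal R(s)=\inf_{\text{learners}}\ \sup_{\pi\in\Pi_\gamma}\frac{\mathbb E|\hat\pi-\pi|^2}{mn},$$

and let $\mathcal R(\infty)$ be the same quantity with unlimited memory. This error is the excess squared loss on a fresh interval, which the convergence theorem of Gutflaish et al. controls.

Our solution has two parts. The first bounds the speed at which any learner can acquire information about a rectangular matrix of growing rank. The second is an algorithm that searches for singular directions at several scales and combines them by regression on held-out intervals.

## 2 Related Work

Without memory constraints, rates over trace-norm balls are well understood (Davenport et al. 2014; Chatterjee 2015). Gavish and Donoho (2014) compute worst-case constants for thresholding rules under Gaussian noise.

Small-memory subspace estimation goes back to Oja (1982). Block and noisy power methods are analyzed by Mitliagkas, Caramanis and Jain (2013) and by Hardt and Price (2014), and our search procedure is a variant of these. Dey (2026) shows that Oja's algorithm has a phase transition at order $d\log d$ samples in the rank-one spiked model. That result concerns one algorithm. Yun, Lelarge and Proutiere (2015) study streaming matrix completion, where the columns of one matrix arrive in turn.

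The closest lower bound is that of Simchowitz, El Alaoui and Recht (2018). They show that information about a planted subspace grows at most geometrically under matrix-vector queries. We use this idea, but for arbitrary functions of the data, and we need the exact growth rate.

Treating memory states as messages is a standard device (Alon, Matias and Szegedy 1999; Shamir 2014). Dudeja and Hsu (2022) use it for tensor PCA. For matrices, their bounds are already met at the batch sample size once memory is linear in the dimension. Other memory bounds concern adversarial streams (Price and Xun 2024) or sparse planted structures (Garg et al. 2026). None of these works determines the order of $\mathcal R(s)$.

## 3 Our approach

Let

$$a=\sqrt{m/n},\qquad L=\ln(mn/s),\qquad \kappa=L/a,$$

and let $g$ be as in the abstract. Limits are taken as $m\to\infty$.

**Theorem 1.** *Assume*

$$n\le m,\qquad T\ge\ln^4m,\qquad \gamma/\sqrt{mn}\to\infty,\qquad \gamma\sqrt{mT}\,\ln^7m\le s=o(mn).\tag{1}$$

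*(a) We have $\displaystyle \mathcal R(s)\ge(1-o(1))\,g(\kappa)\frac{\gamma}{4n\sqrt{mT}}$.*

*(b) If also $L/\ln\ln m\to\infty$, then $\displaystyle \mathcal R(s)\le(1+o(1))\,g(\kappa)\frac{\gamma}{4n\sqrt{mT}}$.*

*(c) We have $\mathcal R(\infty)=\Theta\big(\gamma/(n\sqrt{mT})\big)$. If $m/n\to\infty$, then $\mathcal R(\infty)=(1+o(1))\,\gamma/(4n\sqrt{mT})$.*

The batch thresholding estimate has rank $O(\gamma\sqrt{T/m})$, and hence $O(\gamma\sqrt{mT})$ parameters. So the lower limit on $s$ asks for room to store the model, with logarithmic slack. An example satisfying all the assumptions is $m=n$, $\gamma=n^{1.1}$, $T=n^{0.2}$, $s=n^{1.8}$.

Under (1), the theorem has the following consequences.

- If $m=O(n)$, then $\mathcal R(s)/\mathcal R(\infty)\to\infty$. Since $\mathcal R$ is monotone, this also holds for every smaller memory. When $s=(mn)^{1-c}$ for a fixed $c>0$, the ratio is of order $\sqrt{\ln m}$.
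- Keeping the batch rate requires $s\ge mn\,e^{-O(\sqrt{m/n})}$.
- If $m/n\to\infty$ and (b) applies, then $\mathcal R(s)/\mathcal R(\infty)=(1+o(1))g(\kappa)$. This tends to one exactly when $m/n\gg L^2$.

The formula has a simple explanation, which the appendices make rigorous. Put

$$\tau^2=\frac{m}{4T},\qquad \lambda^2=\frac{\sqrt{mn}\,L}{4T}=\kappa\tau^2 .$$

A component with singular value $\sigma$ stays hidden for about $T\lambda^2/\sigma^2$ intervals. Once its left singular vector is found, only the remaining intervals help to estimate its right singular vector. Their signal-to-noise ratio is $(\sigma^2-\lambda^2)_+/\tau^2$. The component uses $\sigma$ units of trace norm, so the largest squared error per unit is

$$\psi:=\max_{\sigma\ge0}\frac{\sigma}{1+(\sigma^2-\lambda^2)_+/\tau^2}=\frac\tau2\,g(\kappa).\tag{2}$$

Differentiation shows that the maximum is attained at $\sigma^2=\max(\lambda^2,\tau^2-\lambda^2)$. Thus for $\kappa\ge1/2$ the worst components are never found, and for $\kappa<1/2$ they are found late.

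Parts (a) and (b) say that $mn\mathcal R(s)=(1+o(1))\gamma\psi$. We will use that $\psi\ge\max(\lambda,\tau/2)$. Also, for large $m$, (1) implies $T\le n$, $L\le2\ln m$, and $\gamma/\psi\to\infty$.

## 4 The Algorithm

If $m/n>\ln^4m$, append zero rows until $n=\lceil m/\ln^4m\rceil$. Before and after this change $\kappa\to0$, so $\gamma\psi$ is unchanged to first order, and $L$ only increases. The analysis uses the assumption on $\gamma/\sqrt{mn}$ only through $T\le m$ and $\gamma/\psi\to\infty$, which still hold. We may therefore assume $a\le\ln^2m$.

Fix a small $\delta>0$. Split the stream into $J=\lceil3/\delta\rceil$ epochs of length $b=\lfloor T/J\rfloor$, and let $\bar B_j$ be the average of epoch $j$. Averages are never stored. Only their products with thin matrices are accumulated.

### 4.1 Estimating the subspaces

For $3\le j\le J-1$, the following procedure looks for the left singular vectors whose singular values are at least $\sigma_{(j)}$, where

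$$\sigma_{(j)}^2=(1+\delta)\max\Big(\psi^2,\ \frac{\lambda^2J}{j-2}\Big).$$

Fix $\epsilon>0$ with $\epsilon(1+\epsilon)/\ln(1+\epsilon)<1+\delta$, and set

$$k=\Big\lfloor\frac{s}{m\ln^4m}\Big\rfloor,\qquad R=\Big\lceil\frac{(1+\epsilon)L}{\ln(1+\epsilon)}\Big\rceil,\qquad b_0=\Big\lceil\frac{\epsilon\sqrt{mn}}{4\sigma_{(j)}^2}\Big\rceil .$$

Let $\zeta=(1+o(1))\epsilon/\sigma_{(j)}$ be a rational number with $O(\ln m)$ bits.

**FindSubspace$(j)$**

1. Draw uniform sign matrices $\Omega_1\in\{\pm1\}^{n\times k}$ and $\Omega_2\in\{\pm1\}^{m\times k}$. Set $Q\leftarrow\Omega:=\mathrm{diag}(\Omega_1,\Omega_2)$.
2. For each of the first $R$ batches of $b_0$ intervals, with average $A$, set
$$Q\leftarrow\left[\begin{pmatrix}I&\zeta A\\ \zeta A^{\mathsf T}&I\end{pmatrix}Q,\ \ \Omega\right].$$
3. Return $Z_j=\bar B_{j-1}Q_{\rm low}$, where $Q_{\rm low}$ consists of the last $m$ rows of $Q$.

The choice of $\epsilon$ and the bound $R=o(T)$ give $Rb_0\le(j-2)b$ for large $m$. So step 2 ends before epoch $j-1$ begins. Let $P_j$ be the orthogonal projection onto the column space of $Z_j$.

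### 4.2 The full training algorithm

1. Run FindSubspace$(j)$ for $3\le j\le J-1$ in parallel.
2. During epoch $j$, accumulate $Z_j^{\mathsf T}\bar B_j$. This determines $P_j\bar B_j$.
3. During epoch $J$, accumulate $\bar B_J(Z_j^{\mathsf T}\bar B_j)^{\mathsf T}$ for each $j$.
4. Let $\pi_K=\sum_jK_jP_j\bar B_j$. Minimize $|\pi_K|^2-2\langle\pi_K,\bar B_J\rangle$ over $n\times n$ matrices with $\|K_j\|\le1$ and $\|K_j\|_{\rm tr}\le\gamma/\psi$.
5. Output the minimizing $\pi_K$, clipped to $[0,1]$.

Step 4 is a convex program whose objective is determined by the stored matrices.

**Memory.** The learner stores $O_\delta(1)$ matrices, each with $O_\delta(mk\ln m)$ entries. Exact rational arithmetic uses $O_\delta(\ln^2m)$ bits per entry. The total is $O_\delta(s/\ln m)$, which is at most $s$ for large $m$.

## 5 Conclusions

In the range of Theorem 1, one parameter, $\sqrt{n/m}\,\ln(mn/s)$, governs the error of streaming training. The lower bound also affects the likelihood score used for anomaly detection. By Pinsker's inequality, the expected log-likelihood of a fresh interval falls short of its optimal value by at least $2mn\mathcal R(s)$ in the worst case.

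Our hard instances are dense, so the theorem does not determine the risk for classes of very sparse access logs. It also does not cover $\gamma=O(\sqrt{mn})$ or multiple passes. The exact risk remains open when $s$ is within polylogarithmic factors of $mn$, or below the lower limit in (1).

## References

- Alon, N.; Matias, Y.; Szegedy, M. 1999. The space complexity of approximating the frequency moments. *JCSS*.
- Bobkov, S.; Ledoux, M. 2000. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *GAFA*.
- Brascamp, H.; Lieb, E. 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- Chatterjee, S. 2015. Matrix estimation by universal singular value thresholding. *Ann. Statist.*
- Davenport, M.; Plan, Y.; van den Berg, E.; Wootters, M. 2014. 1-bit matrix completion. *Inf. Inference*.
- Dey, A. 2026. The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$. arXiv:2607.23914.
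- Dudeja, R.; Hsu, D. 2022. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
- Garg, S.; Hastings, J.; Pabbaraju, C.; Sharan, V. 2026. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
- Gavish, M.; Donoho, D. 2014. The optimal hard threshold for singular values is $4/\sqrt3$. *IEEE Trans. Inf. Theory*.
- Gutflaish, E.; Kontorovich, A.; Sabato, S.; Biller, O.; Sofer, O. 2019. Temporal anomaly detection: calibrating the surprise. *AAAI*. arXiv:1705.10085.
- Hardt, M.; Price, E. 2014. The noisy power method. *NIPS*.
- Mironov, I. 2017. Rényi differential privacy. *CSF*.
- Mitliagkas, I.; Caramanis, C.; Jain, P. 2013. Memory limited, streaming PCA. *NIPS*.
- Oja, E. 1982. Simplified neuron model as a principal component analyzer. *J. Math. Biol.*
- Price, E.; Xun, Z. 2024. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332.
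- Shamir, O. 2014. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NIPS*.
- Simchowitz, M.; El Alaoui, A.; Recht, B. 2018. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- Talagrand, M. 1996. Transportation cost for Gaussian and other product measures. *GAFA*.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
- Yun, S.-Y.; Lelarge, M.; Proutiere, A. 2015. Streaming, memory limited matrix completion with noise. arXiv:1504.03156.

## A Appendix: Lower bound analysis

We use three standard facts.

**(F1)** Let $\mu\propto e^{-\phi}$ be a probability measure on a convex set, with $\nabla^2\phi\succeq cI$. Then $\mathrm{Var}_\mu f\le c^{-1}\mathbb E_\mu|\nabla f|^2$ (Brascamp and Lieb 1976). Moreover, any law $\rho$ can be coupled with $\mu$ at mean squared distance at most $2\,\mathrm{KL}(\rho\|\mu)/c$ (Talagrand 1996; Bobkov and Ledoux 2000).

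**(F2)** For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie in $\sqrt p\pm(\sqrt q+t)$ with probability at least $1-2e^{-t^2/2}$. For independent isotropic rows of bounded sub-Gaussian norm, the same holds with $C(\sqrt q+t)$ (Vershynin 2018).

**(F3)** Let $\alpha>1$ and $\delta=1/(\alpha-1)$. For a probability density $P$ and finite densities $Q,Q'$, with $\mathrm{KL}(P\|Q)=\mathbb E_P\ln(P/Q)$,

$$\mathrm{KL}(P\|Q')\le(1+\delta)\,\mathrm{KL}(P\|Q)+\delta\ln\int Q^\alpha Q'^{\,1-\alpha}.$$

This is the weak triangle inequality for Rényi divergences (cf. Mironov 2017). It follows by applying Jensen's inequality to $\mathbb E_P\ln[(Q/P)(Q/Q')^{\alpha-1}]$.

### A.1 The growth of information

Fix an integer $\alpha\ge3$ and put $\delta=1/(\alpha-1)$. Below, $C$ denotes a large constant that may change from line to line, and $\theta>0$ a small constant. Both depend only on $\delta$.

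Let $U\in\mathbb R^{n\times r}$ and $V\in\mathbb R^{m\times r}$ be independent standard Gaussian matrices, conditioned on $\|U\|\le(1+\delta)\sqrt n$ and $\|V\|\le(1+\delta)\sqrt m$. Denote their law by $\mu=\mu_U\otimes\mu_V$, and let $X=\beta UV^{\mathsf T}$.

In round $t$ a player sees $Y_t=X+G_t$, where the $G_t$ are independent standard Gaussian matrices conditioned on $\|G_t\|\le3\sqrt m$. The player also sees all earlier messages, and sends a possibly randomized message of $s$ bits. Let $H_t$ be the list of the first $t$ messages.

**Proposition 2.** *If $m\ge n\ge C$, $1\le r\le n/C$ and $0<\beta\le\theta/\sqrt m$, then for every $R$,*

$$I(U,V;H_R)\le CaR\,\mathcal E\,\exp\big((1+\delta)^5\beta^2\sqrt{mn}\,R\big),\qquad \mathcal E:=r^2\ln m+\frac{rs}{m}.$$

We first treat a message whose rule does not depend on the signal. Let $\mathcal K=\{y:\|y\|\le4\sqrt m\}$, and let $\nu$ be the standard Gaussian law conditioned on $\mathcal K$. Since $\|X\|\le4\theta\sqrt n\le\sqrt m$, every $Y_t$ lies in $\mathcal K$. By (F2), each event on which we have conditioned has probability at least $1/2$. Define

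$$F(y)=\ln\mathbb E_\mu\exp\big(\langle X,y\rangle-\alpha|X|^2/2\big),\qquad \eta=r/m.$$

We claim that on $\alpha\mathcal K$,

$$0\preceq\nabla^2F\preceq\eta I,\qquad|\nabla F|\le4\alpha r.\tag{3}$$

The Hessian is the covariance of $X$ under the measure obtained by tilting $\mu$ by the exponential above. In a direction $(\dot U,\dot V)$, the exponent has second derivative at most

$$2\beta\langle\dot U\dot V^{\mathsf T},y-\alpha X\rangle\le5\alpha\theta(|\dot U|^2+|\dot V|^2).$$

For small $\theta$, (F1) therefore applies to the tilted measure with $c=1/2$. This measure is even in $(U,V)$, so it has mean zero and covariance at most $2I$. Hence, for any matrix $A$,

$$\mathrm{Var}\langle A,X\rangle\le2\beta^2\,\mathbb E\big(|AV|^2+|A^{\mathsf T}U|^2\big)\le8\beta^2r|A|^2\le\eta|A|^2.$$

The gradient bound follows from $\nabla F(0)=0$ and $|y|\le4\alpha\sqrt{mn}$. This proves (3).

For independent $y_i\sim\nu$, let $F_0=\mathbb EF(y_1+\dots+y_\alpha)$. Jensen's inequality gives $F_0\le\alpha\ln2$. Put

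$$h(y)=\mathbb EF(y+y_2+\dots+y_\alpha)-F_0,\qquad \tilde P_X(dy)=e^{\langle X,y\rangle-|X|^2/2-h(y)}\nu(dy).$$

Then $h$ satisfies (3) on $\mathcal K$, and $\mathbb E_\nu h=0$. For a channel $W$ with at most $2^s$ outputs and a finite measure $Q\ll\nu$, write $QW$ for the output measure and define

$$S_W(Q)=\sum_{x:\ \nu W(x)>0}QW(x)^\alpha\,\nu W(x)^{1-\alpha}.$$

**Lemma 3.** *Under the assumptions of Proposition 2, $\ \ln\mathbb E_\mu S_W(\tilde P_X)\le C(r^2+\eta s)$.*

*Proof.* Fix an output $x$. Let $p=\nu W(x)$ and $\rho(dy)=W(x|y)\nu(dy)/p$. This output contributes $pe^\Lambda$ to the expectation, where

$$e^\Lambda=\int\exp\Big(F\big(\textstyle\sum_iy_i\big)-\sum_ih(y_i)\Big)\,d\rho^{\otimes\alpha}.$$

Let $(y_1,\dots,y_\alpha)$ have the law $Q$ obtained by normalizing this integrand, and let $Q_1$ be their common marginal. Write

$$D_0=\mathrm{KL}(Q\|Q_1^{\otimes\alpha}),\qquad D_1=\mathrm{KL}(Q_1\|\rho),\qquad D_2=\mathrm{KL}(Q_1\|\nu)\le D_1+\ln(1/p).$$

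Then

$$\Lambda=\mathbb EF\big(\textstyle\sum_iy_i\big)-\sum_i\mathbb Eh(y_i)-D_0-\alpha D_1.\tag{4}$$

By (F1), couple each $y_i$ with some $z_i\sim\nu$ so that $\mathbb E|y_i-z_i|^2\le2D_2$, using independent randomness for different $i$. The joint law of the pairs $(y_i,z_i)$ has divergence $D_0$ from the product of the laws of the individual pairs. Consequently, the law of $(z_1,\dots,z_\alpha)$ has divergence at most $D_0$ from $\nu^{\otimes\alpha}$. Likewise, the law of $(z_l)_{l\ne i}$ given $(y_i,z_i)$ has expected divergence at most $D_0$ from $\nu^{\otimes(\alpha-1)}$.

Let $z=\sum_iz_i$. Facts (F1) and (3), with Cauchy–Schwarz, now give

$$\mathbb EF(z)\le F_0+Cr\sqrt{D_0},$$

$$\mathbb E\langle\nabla F(z),y_i-z_i\rangle\le\mathbb E\langle\nabla h(z_i),y_i-z_i\rangle+C\eta\sqrt{D_0D_2}\le\mathbb Eh(y_i)+C\eta\sqrt{D_0D_2}.$$

The last step uses the convexity of $h$ and $\mathbb Eh(z_i)=0$. Expand $F(\sum_iy_i)$ around $z$. The second-order remainder has expectation at most $\alpha^2\eta D_2$. The terms $\mathbb Eh(y_i)$ cancel in (4), leaving

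$$\Lambda\le F_0+Cr\sqrt{D_0}+C\eta\sqrt{D_0D_2}+\alpha^2\eta D_2-D_0-\alpha D_1\le Cr^2+C\eta D_2-\alpha D_1.$$

The assumption on $r$ lets us take $C\eta\le1$, so $\Lambda\le Cr^2+C\eta\ln(1/p)$. By concavity, the sum of $p^{1-C\eta}$ over the outputs is at most $2^{C\eta s}$. ∎

*Proof of Proposition 2.* Consider one round, with past $H$, observation $Y=X+G$, channel $W=W_H$ and message $M$. Let

$$I_1=I(U;H),\qquad I_2=I(V;H\mid U).$$

By (F3) and data processing, for any law $P\ll\nu$ and any finite measure $Q$ equivalent to $\nu$,

$$\mathrm{KL}(PW\|\nu W)\le(1+\delta)\mathrm{KL}(P\|Q)+\delta\ln S_W(Q).\tag{5}$$

We also have

$$\mathbb Eh(Y)\le\mathbb Eh(G)+\eta\,\mathbb E|X|^2/2\le Cr^2.\tag{6}$$

The first inequality holds because $X$ is centered and independent of $G$. For the second, the law of $G$ has divergence at most $\ln2$ from $\nu$, so (F1) and (3) give $\mathbb Eh(G)\le Cr$. Also $|X|^2\le nr$.

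Apply (F1) conditionally on $H$ to couple $U$ with $U'\sim\mu_U$. Apply it conditionally on $(H,U)$ to couple $V$ with $V'\sim\mu_V$. Take $U'$ conditionally independent of $(V,V')$ given $(H,U)$. Then $V'$ is independent of $(H,U,U')$, the pair $(U',V')\sim\mu$ is independent of $H$, and

$$\mathbb E|U-U'|^2\le2I_1,\qquad\mathbb E|V-V'|^2\le2I_2.$$

**Information about both factors.** Choose orthogonal $O_1,O_2$ so that $U''=U'O_1$ and $V''=V'O_2$ are as close as possible to $U$ and $V$. By the polar decomposition, $U^{\mathsf T}U''$ and $V^{\mathsf T}V''$ are symmetric. Put $\Delta_U=U-U''$ and $\bar U=(U+U'')/2$, and similarly for $V$. Then

$$UV^{\mathsf T}-U''V''^{\mathsf T}=\Delta_U\bar V^{\mathsf T}+\bar U\Delta_V^{\mathsf T}.$$

The inner product of the two summands is

$$\mathrm{tr}(\Delta_U^{\mathsf T}\bar U\Delta_V^{\mathsf T}\bar V)=\tfrac14\mathrm{tr}\big[(U^{\mathsf T}U-U''^{\mathsf T}U'')(V^{\mathsf T}V-V''^{\mathsf T}V'')\big].$$

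We have $\mathbb E|U^{\mathsf T}U-nI|^2\le Cnr^2$ and $\mathbb E|V^{\mathsf T}V-mI|^2\le Cmr^2$. The same bounds hold for $U''$ and $V''$, since these norms are unchanged by rotation. So the inner product has expectation at most $Cr^2\sqrt{mn}$.

Let $\mathcal N$ be a $1/m$-net of the orthogonal group in spectral norm, of size at most $(3m)^{r^2}$. Let $O\in\mathcal N$ be nearest to $O_1O_2^{\mathsf T}$, and put $X'=\beta U'OV'^{\mathsf T}$. Then $|X'-\beta U''V''^{\mathsf T}|\le1$, and hence

$$\tfrac12\mathbb E|X-X'|^2\le(1+\delta)^3\beta^2(mI_1+nI_2)+Cr^2.$$

For each fixed element $O$ of the net, $(U'O,V')$ has law $\mu$ and is independent of $W$. Summing over the net and using Jensen's inequality and Lemma 3 gives $\mathbb E\ln S_W(\tilde P_{X'})\le C\mathcal E$.

If $P_X$ denotes the law of $Y$ given $X$, then direct calculation, using $\mathbb EG=0$, gives

$$\mathrm{KL}(P_X\|\tilde P_{X'})\le\ln2+\tfrac12|X-X'|^2+\mathbb E_{P_X}h.$$

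By (5) and (6),

$$I(U,V;M\mid H)\le\mathbb E\,\mathrm{KL}(P_XW\|\nu W)\le(1+\delta)^4\beta^2(mI_1+nI_2)+C\mathcal E.\tag{7}$$

**Information about the short factor.** Let $\varphi$ be the standard Gaussian density and $\varphi_U(y)=\mathbb E_{V\sim\mu_V}\varphi(y-\beta UV^{\mathsf T})$. Let $N_U$ be the same mixture with $V$ unconditioned. Under $N_U$, the columns are independent $N(0,I+\beta^2UU^{\mathsf T})$.

Clearly $\varphi_U\le2N_U$. On $\mathcal K$ we also have $\varphi_U\ge N_U/2$. Indeed, in the unconditioned model the posterior law of $V^{\mathsf T}$ given $y$ is that of

$$\beta(I+\beta^2U^{\mathsf T}U)^{-1}U^{\mathsf T}y+(I+\beta^2U^{\mathsf T}U)^{-1/2}\,\Xi,$$

with $\Xi$ standard Gaussian. The first term has norm at most $8\theta\sqrt n$. By (F2), the posterior probability of $\|V\|\le(1+\delta)\sqrt m$ is at least $1/2$, which gives the claim.

Let $P$ be the law of $Y$ given $(U,H)$, and let $Q=\int\tilde P_{\beta U'v^{\mathsf T}}\,\mu_V(dv)$. Convexity of $S_W$ and Lemma 3 give $\mathbb E\ln S_W(Q)\le C\mathcal E$. Since $Q\ge e^{-h}N_{U'}/2$ on $\mathcal K$, (6) and (F3) give

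$$\mathbb E\,\mathrm{KL}(P\|Q)\le Cr^2+(1+\delta)\,\mathbb E\,\mathrm{KL}(P\|N_U)+\delta\,\mathbb E\ln\int N_U^\alpha N_{U'}^{1-\alpha}.$$

By $\varphi_U\le2N_U$ and joint convexity of the divergence,

$$\mathbb E\,\mathrm{KL}(P\|N_U)\le2\ln2+\tfrac12\beta^2\,\mathbb E|U(V-V')^{\mathsf T}|^2\le2\ln2+(1+\delta)^2\beta^2nI_2.$$

Let $1+x_i$ be the eigenvalues of $(I+\beta^2U'U'^{\mathsf T})^{-1}(I+\beta^2UU^{\mathsf T})$. Then $|x_i|\le4\theta^2$ and $\sum_ix_i^2\le\beta^4|UU^{\mathsf T}-U'U'^{\mathsf T}|^2$. Therefore

$$\ln\int N_U^\alpha N_{U'}^{1-\alpha}=-\frac m2\sum_i\big[(\alpha-1)\ln(1+x_i)+\ln(1-(\alpha-1)x_i)\big]\le C\beta^4mn|U-U'|^2,$$

because the terms linear in $x_i$ cancel. Now (5) yields

$$I(U;M\mid H)\le(1+\delta)^4\beta^2nI_2+C\beta^4mnI_1+C\mathcal E.\tag{8}$$

**Combining the bounds.** Let $\Psi=aI_1+I_2$. Its increase in this round is at most the bound in (7) plus $a-1$ times the bound in (8). Observe that

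$$mI_1+anI_2=\sqrt{mn}\,\Psi,\qquad a\beta^4mnI_1\le\theta^2\beta^2\sqrt{mn}\,\Psi.$$

The constant in (8) is uniform over small $\theta$. For $\theta$ small enough, the increase is thus at most

$$(1+\delta)^5\beta^2\sqrt{mn}\,\Psi+Ca\mathcal E.$$

Initially $\Psi=0$, and always $\Psi\ge I(U,V;H)$. Iterating proves the proposition. ∎

### A.2 Proof of Theorem 1(a)

By passing to subsequences, we may assume that either $\kappa\to0$ or $\kappa$ is bounded away from zero. Set $\lambda_0=0$ in the first case and $\lambda_0^2=(1+\delta)^{-7}\lambda^2$ in the second. Let

$$\sigma^2=\max(\lambda_0^2,\tau^2-\lambda_0^2),\qquad f=\frac{\lambda_0^2}{\sigma^2},\qquad r=\Big\lfloor\frac{\gamma}{(1+\delta)^3\sigma}\Big\rfloor,\qquad\xi=\frac{2\sigma}{\sqrt{mn}}.$$

By (1), we have $\sigma^2/m=O(\ln^{-3}m)$, $r\to\infty$, and $r\ln m\le s/m=o(n)$.

**The prior.** Draw $(U,V)\sim\mu$, put $x=\xi UV^{\mathsf T}$, and let $\pi=(1+\tanh x)/2$ entrywise. Since $|\tanh t-t|\le|t|^3$ and $\mathbb Ex_{ij}^6\le C\xi^6r^3$,

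$$\mathbb E|\tanh x-x|^2\le\frac{C\sigma^6r^3}{(mn)^2}=o(\sigma^2r^2/n).$$

With probability $1-o(1)$, this remainder has trace norm $o(\sigma r)$ and Frobenius norm $o(\sigma\sqrt r)$. Also $\|x/2\|_{\rm tr}\le\gamma/(1+\delta)$, and the constant matrix $1/2$ has trace norm $\sqrt{mn}/2=o(\gamma)$. Thus $\pi\in\Pi_\gamma$ with probability $1-o(1)$.

**Simulating binary data.** We use the classical embedding of a random walk in Brownian motion. Run a Brownian motion with drift $x_{ij}$, and record a sign whenever it has moved by $\pm1$ since the last record. The signs are independent, and each is positive with probability $\pi(i,j)$.

By Girsanov's formula, a waiting time has density $\cosh(x_{ij})e^{-x_{ij}^2t/2}$ relative to its driftless law. This density is nonincreasing in $t$. So the waiting time is stochastically dominated by the driftless one, which has mean one and an exponential tail. A path of length $(1+\delta)b$ therefore supplies $b$ bits with probability at least $1-e^{-cb}$, where $c=c(\delta)>0$.

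Given its endpoint, the path is a Brownian bridge whose law does not depend on the drift. Hence $b$ intervals can be simulated from the single observation

$$\sqrt{(1+\delta)b}\;x+\text{standard Gaussian noise},\tag{9}$$

and they agree with a true stream except with probability $mne^{-cb}$. On failure, the simulator fills in arbitrary bits.

**The first $fT$ intervals.** If $f=0$, let $H$ be empty. Otherwise $a=O(L)$, $\sigma\asymp\lambda$ and $f\asymp1$. Let $b$ be the largest integer for which $\beta:=\xi\sqrt{(1+\delta)b}\le\theta/\sqrt m$, and let $R=\lceil fT/b\rceil$. Then

$$b\asymp T/(aL)=\Omega(\ln^2m),\qquad R\asymp aL.$$

Simulate $R$ blocks by (9), run the learner on them, and use its state after each block as the message. Intervals beyond time $T$ are ignored. Conditioning each noise matrix on $\|G_t\|\le3\sqrt m$ changes the experiment by $o(1)$ in total variation.

We have $\mathcal E\le2rne^{-L}$, and

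$$(1+\delta)^5\beta^2\sqrt{mn}\,R=(1+o(1))(1+\delta)^6\,\frac{4\lambda_0^2T}{\sqrt{mn}}=(1+o(1))\frac{L}{1+\delta}.$$

Since $aR=O(L^3)$ and $L\to\infty$, Proposition 2 shows that $H=H_R$ satisfies $I(V;H\mid U)=o(rn)$.

**The remaining intervals.** Simulate these from one further observation $Y'$ of the form (9), with block length $T'=\lceil(1-f)T+\ln^2m\rceil$. By (F1), the covariance of $V$ is at most the identity. The Gaussian maximum-entropy bound gives

$$I(V;Y'\mid U)\le\frac{mr}2\ln(1+\omega),\qquad\omega:=(1+\delta)^3T'\xi^2n=(1+\delta)^3\,\frac{\sigma^2-\lambda_0^2}{\tau^2}+o(1).$$

Note that $\omega$ is bounded. Given $(U,V)$, the variables $H$ and $Y'$ are independent, so

$$I(V;H,Y'\mid U)\le\frac{mr}2\big(\ln(1+\omega)+o(1)\big).$$

The differential entropy of $V$ is $\frac{mr}2(\ln(2\pi e)-o(1))$. Applying the maximum-entropy bound to the estimation error shows that every estimate $\hat V$ based on $(U,H,Y')$ satisfies

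$$\mathbb E|\hat V-V|^2\ge(1-o(1))\frac{mr}{1+\omega}.\tag{10}$$

Obtain $\hat V$ by projecting the output of the simulated learner onto the convex set

$$\big\{\tfrac12+\tfrac\xi2Uv^{\mathsf T}:\|v\|\le(1+\delta)\sqrt m\big\}.$$

With probability $1-o(1)$, the simulation agrees with the true stream, the remainder bounds hold, $\pi\in\Pi_\gamma$, and $\sigma_{\min}(U)\ge(1-\delta)\sqrt n$. On this event,

$$(1-\delta)\frac{\sigma}{\sqrt m}|\hat V-V|\le|\hat\pi-\pi|+o(\sigma\sqrt r).$$

The complement contributes $o(mr)$ to (10), because $|\hat V-V|^2\le16mr$. Therefore

$$mn\mathcal R(s)\ge(1-o(1))(1-\delta)^2\frac{r\sigma^2}{1+\omega}\ge(1-O(\delta)-o(1))\,\frac{\gamma\tau}2\,g(\lambda_0^2/\tau^2),$$

where the last step is (2) with $\lambda_0$ in place of $\lambda$. If $\kappa\to0$, then $g(\kappa)\to g(0)$. Otherwise $g(\lambda_0^2/\tau^2)\ge(1+\delta)^{-7/2}g(\kappa)$, since $g(t)/\sqrt t$ is nonincreasing. Letting $\delta\to0$ completes the proof. ∎

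## B Appendix: Convergence analysis

We return to the notation of Section 4. Implicit constants may depend on $\delta$. Let $\pi=\sum_i\sigma_iu_iv_i^{\mathsf T}$ be a singular value decomposition, and put

$$N_j=\bar B_j-\pi,\qquad \mathcal I_j=\{i:\sigma_i\ge\sigma_{(j)}\}.$$

Each $\mathcal I_j$ has at most $\gamma/\psi$ elements.

**Lemma 4.** *Under the assumptions of Theorem 1(b), uniformly over $\pi\in\Pi_\gamma$ and $i\in\mathcal I_j$,*

$$\sigma_i^2\,\mathbb E|(I-P_j)u_i|^2=o(\psi^2).$$

*Proof.* Let $q=\lceil(\gamma/\psi)\ln^2m\rceil$, and let $U_q,V_q$ hold the first $q$ singular vectors. By (1), $q=o(k)$ and $k\le n$. Also $\sigma_{q+1}\le\gamma/q$, so $a\sigma_{q+1}^2=o(\psi^2)$.

By (F2), except with probability $Ce^{-ck}$, the matrices $U_q^{\mathsf T}\Omega_1$ and $V_q^{\mathsf T}\Omega_2$ have all $q$ singular values at least $\sqrt k/2$, and $\|\Omega_1\|\le C\sqrt n$, $\|\Omega_2\|\le C\sqrt m$. The exceptional event is negligible, since $k\ge\ln^2m$, $\sigma_i^2\le mn$ and $\psi\ge1/4$. Fix $\Omega$ outside it, and define

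$$\Gamma_1=I-\Omega_1(U_q^{\mathsf T}\Omega_1)^+U_q^{\mathsf T},\qquad\Gamma_2=I-\Omega_2(V_q^{\mathsf T}\Omega_2)^+V_q^{\mathsf T}.$$

Then $U_q^{\mathsf T}\Gamma_1=0$ and $|\Gamma_1|\le\sqrt n+C\sqrt{qn/k}=(1+o(1))\sqrt n$. Similarly, $V_q^{\mathsf T}\Gamma_2=0$ and $|\Gamma_2|\le(1+o(1))\sqrt m$.

Give $\mathbb R^n\times\mathbb R^m$ the norm $|z|_a^2=a|z_1|^2+|z_2|^2$. We track a vector $z=(u_i,v_i)+e$ in the column space of $Q$, with $e_1\perp U_q$ and $e_2\perp V_q$. Initially take $e=-(\Gamma_1u_i,\Gamma_2v_i)$. Then

$$|e|_a^2\le Cm/k\le Ce^L\ln^8m=e^{(1+o(1))L}.$$

Consider a batch with average $\pi+N$. Apply the update to $z$, subtract a suitable combination of the appended columns $\Omega$, and divide by $1+\zeta\sigma_i$. This gives a vector of the same form, with

$$(1+\zeta\sigma_i)e'=e+\zeta(\pi e_2,\pi^{\mathsf T}e_1)+\zeta(\Gamma_1Nz_2,\Gamma_2N^{\mathsf T}z_1).$$

The middle term has norm at most $\zeta\sqrt a\,\sigma_{q+1}|e|_a=o(1)|e|_a$. The last term is conditionally centered. The entries of $N$ are independent with variance at most $1/(4b_0)$, so its conditional mean squared norm is at most

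$$(1+o(1))\,\zeta^2\,\frac{an|z_2|^2+m|z_1|^2}{4b_0}=(1+o(1))\frac{\zeta^2\sqrt{mn}}{4b_0}|z|_a^2\le(\epsilon+o(1))(a+1+|e|_a^2).$$

Since $\zeta\sigma_i\ge\epsilon-o(1)$, it follows that

$$\mathbb E|e'|_a^2\le\frac{1+o(1)}{1+\epsilon}\,\mathbb E|e|_a^2+O(a).$$

After $R$ batches, $\mathbb E|e|_a^2=O(a)$. The column space of $Z_j$ contains $\bar B_{j-1}z_2=\sigma_iu_i+\pi e_2+N_{j-1}z_2$. Hence

$$\sigma_i^2\,\mathbb E|(I-P_j)u_i|^2=O\big(a\sigma_{q+1}^2+an/T\big)=o(\psi^2)+O(\lambda^2/L)=o(\psi^2).\qquad∎$$

*Proof of Theorem 1(b).* We exhibit a good feasible point for the regression, and then bound the cost of fitting it.

Let $n_i$ be the number of epochs $j$ with $i\in\mathcal I_j$, and let $v=m/(4b)=(1+o(1))J\tau^2$. Define

$$w_i=\frac{\sigma_i^2}{n_i\sigma_i^2+v},\qquad K_j^*=\sum_{i\in\mathcal I_j}w_iu_iu_i^{\mathsf T}.$$

These matrices are feasible, and

$$\pi_{K^*}-\pi=\Big(\sum_jK_j^*\pi-\pi\Big)+\sum_jK_j^*P_jN_j-\sum_jK_j^*(I-P_j)\pi.\tag{11}$$

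Let $\pi_j$ be the part of the singular value decomposition indexed by $\mathcal I_j$. Then $\|\pi-\pi_j\|\le\sigma_i$ for every $i\in\mathcal I_j$. Treating $\pi_j$ and $\pi-\pi_j$ separately gives

$$|K_j^*(I-P_j)\pi|^2\le4\sum_{i\in\mathcal I_j}\sigma_i^2|(I-P_j)u_i|^2.$$

By Lemma 4, the last sum in (11) has mean squared norm $o(\gamma\psi)$.

The first term in (11) is deterministic. The second is a sum of martingale differences, because $P_j$ is determined before epoch $j$. Together they have mean squared norm at most

$$\sum_i\big[(1-n_iw_i)^2\sigma_i^2+n_iw_i^2v\big]=\sum_i\frac{\sigma_i^2}{1+n_i\sigma_i^2/v}.\tag{12}$$

If $\sigma_i^2<(1+\delta)\psi^2$, the $i$th summand is at most $(1+\delta)\psi\sigma_i$. Otherwise,

$$n_i\ge J-3-J(1+\delta)\lambda^2/\sigma_i^2.$$

Put $\tilde\sigma_i^2=\frac{1-\delta}{1+\delta}\sigma_i^2$. For large $m$, the last inequality gives $n_i\sigma_i^2/v\ge(\tilde\sigma_i^2-\lambda^2)_+/\tau^2$. By (2), the summand is then at most $\frac{1+\delta}{1-\delta}\psi\sigma_i$. So (12) is at most $\frac{1+\delta}{1-\delta}\gamma\psi$.

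The minimizer $\hat K$ satisfies

$$|\pi_{\hat K}-\pi|^2\le|\pi_{K^*}-\pi|^2+4\sup_K|\langle N_J,\pi_K\rangle|.$$

By duality of the trace and spectral norms, the supremum is at most

$$\sum_j\Big(\|N_J\pi^{\mathsf T}\|_{\rm tr}+\frac\gamma\psi\|N_JN_j^{\mathsf T}\|\Big).$$

For the first term, $\mathbb E\|N_J\pi^{\mathsf T}\|_{\rm tr}\le\sum_i\sigma_i\mathbb E|N_Jv_i|\le\gamma\sqrt{n/b}$.

For the second, Hoeffding's lemma shows that $x^{\mathsf T}N_jy$ is sub-Gaussian with variance proxy $1/(4b)$ for all unit vectors $x,y$. A union bound over $1/4$-nets gives $\mathbb E\|N_j\|=O(\sqrt{m/b})$. The same argument bounds the expected norm of $N_J$ on any fixed subspace of dimension at most $n$ by $O(\sqrt{n/b})$. Conditioning on $N_j$ and using its row space, we get $\mathbb E\|N_JN_j^{\mathsf T}\|=O(\sqrt{mn}/b)$.

The expected cost of fitting is therefore

$$O\Big(\gamma\sqrt{\frac nT}+\frac{\gamma\sqrt{mn}}{\psi T}\Big).\tag{13}$$

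This is $o(\gamma\psi)$, since $\psi^2\ge\sqrt{mn}\,L/(4T)$ and $L\to\infty$. Clipping cannot increase the error. Thus $mn\mathcal R(s)\le\big(\frac{1+\delta}{1-\delta}+o(1)\big)\gamma\psi$, and $\delta$ is arbitrary. ∎

*Proof of Theorem 1(c).* With $\lambda_0=0$, the argument of Section A.2 places no restriction on the learner's memory. It gives $mn\mathcal R(\infty)\ge(1-o(1))\gamma\tau/2$.

For the upper bound, project the average $\bar B$ of all intervals onto $\Pi_\gamma$. The result satisfies

$$|\hat\pi-\pi|^2\le\langle\bar B-\pi,\hat\pi-\pi\rangle\le2\gamma\|\bar B-\pi\|,$$

and the right side has expectation $O(\gamma\tau)$.

Finally, suppose $m/n\to\infty$. Use the regression of Section 4.2 without padding, with $P_j=I$. Repeat the proof of (b) with $\lambda=0$ and $\psi=\tau/2$. The last sum in (11) vanishes, and (13) is $O(\gamma\tau\sqrt{n/m})=o(\gamma\tau)$. Hence $mn\mathcal R(\infty)\le(1+o(1))\gamma\tau/2$. ∎
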